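# Sample covariance shrinkage with near-minimax regret for high dimensional dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2008) showed that the best linear shrinkage of the sample covariance of a weakly dependent series can be matched from the data, provided the optimal intensity tends to zero. We remove this restriction and find, up to logarithms, the smallest possible excess risk. Suppose that $T$ observations of dimension $N$ have eight moments and dependence coefficients of order $r^{-a}$, $a>3$. For diagonal and similar targets, an explicit estimator has excess risk at most of order $(N^2/T)(N\wedge T)^{-(2a-2)/(2a-1)}$, whatever the dimension and the cross-sectional dependence. No estimator achieves a better exponent over this class of targets. Estimators that only select a shrinkage intensity are slower by a power of $T$.

*AMS subject classification:* 62H12; 62C20; 62M10

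*Keywords:* Minimax regret; Oracle inequality; Sample covariance matrix; Shrinkage; Weak dependence

## 1. Introduction

This paper studies how closely an estimator computed from a high dimensional time series can match the best convex combination of the sample covariance matrix and a target. That combination depends on unknown moments, and we call it the oracle.

For iid data with $N/T$ bounded, Ledoit and Wolf [12] matched the oracle asymptotically under restrictions on the cross-sectional dependence. Sancetta [15, Theorem 1] allowed for serial and general cross-sectional dependence. His result holds in probability and requires the optimal intensity to vanish. In that regime the oracle and the sample covariance have asymptotically the same risk.

Later work has gone in several directions. Bartz and Müller proved consistency for iid data with general covariance structures [1], and reduced the bias of Sancetta's estimator [2]. Steland and von Sachs [16] and Mies and Steland [14] gave distributional approximations for shrinkage estimators of time series. The latter also estimate the optimal weights for bandable matrices. Utpala and Sriperumbudur [17] obtained excess risk $O(T^{-2})$ for iid sampling from a fixed distribution with moments of all orders. Nonlinear shrinkage [13,5] competes with stronger oracles, within random matrix models. We know of no earlier determination of the minimax excess risk under serial dependence.

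We prove a finite sample bound on the excess risk that imposes no relation among $N$, $T$ and the distance from the target. We then show that its rate is optimal up to a factor $\log^3(N\wedge T)$. The estimator adds two corrections to linear shrinkage. Some correction is necessary. For $N\ge T$, every data driven intensity has worst case excess risk at least of order $T^{-1/3}$, in units of $N^2/T$. The corrected estimator attains $o(T^{-4/5})$, and $O(T^{-1})$ for independent data.

Section 2 defines the estimator and states the main result. Section 3 gives the lower bounds. Section 4 contains the proofs.

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|A\|_q$ is the $\ell_q$ norm of the eigenvalues. Thus $\|A\|:=\|A\|_2$ is the Frobenius norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants in the stated conditions.

## 2. Estimation of the covariance matrix

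Let $(Y_t)_{t\ge1}$ be mean zero vectors in $\mathbb R^N$ with covariance $\Sigma$, and let $S:=T^{-1}\sum_{t\le T}Y_tY_t'$. Let $F$ be a nonrandom symmetric target with estimator $\hat F$. Put
$$V:=\mathbb E\|S-\Sigma\|^2,\qquad D:=\|\Sigma-F\|^2 .$$
The risk of $\alpha F+(1-\alpha)S$ is $\alpha^2D+(1-\alpha)^2V$. It is minimized by $\alpha_0:=V/(V+D)$, where it equals $VD/(V+D)$.

**Definition 1.** The regret of an estimator $\tilde\Sigma$ is
$$\operatorname{Reg}(\tilde\Sigma):=\mathbb E\|\tilde\Sigma-\Sigma\|^2-\min_{\alpha\in[0,1]}\mathbb E\|\alpha F+(1-\alpha)S-\Sigma\|^2 .$$

Take consecutive blocks $I_1,\dots,I_{20}\subset\{1,\dots,T\}$ of length $\lfloor T/20\rfloor$, and define
$$W_j:=\frac1T\Big(\sum_{t\in I_{2j-1}}Y_tY_t'-\sum_{t\in I_{2j}}Y_tY_t'\Big),\qquad U:=\sum_{j=1}^{10}\|W_j\|^2,$$
$$x:=S-\hat F,\qquad A:=\|x\|^2\vee(U/2),\qquad \hat\alpha:=U/A .$$
For an integer $b\ge1$, our estimator is
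$$\Sigma_b^*:=S-\hat\alpha x+\frac5A\sum_{j=1}^{10}\langle W_j,x\rangle W_j+\frac{\hat\alpha}{4}\,\frac{b\,x^3}{A+b\|x\|_4^2},\tag{1}$$
with $\Sigma_b^*:=S$ if $A=0$. The first two terms are ordinary linear shrinkage. Fix a constant $M\ge1$.

**Condition 1.** $\hat F$ is symmetric, $\mathbb E\hat F=F$ and $\mathbb E|\hat F_{ij}-F_{ij}|^2\le M/T$. For some $\mu\in[0,1]$, $\hat F$ and $F$ agree outside a nonrandom set of at most $\mu N^2$ entries.

**Condition 2.** If $k+l\le8$, $r\ge1$ and $s_1\le\dots\le s_k<s_k+r\le t_1\le\dots\le t_l$, then for all coordinates
$$|\operatorname{Cov}(Y_{s_1i_1}\cdots Y_{s_ki_k},\,Y_{t_1j_1}\cdots Y_{t_lj_l})|\le\theta_r,\qquad\text{where }\sum_{r\ge1}r^2\theta_r\le M .$$

**Condition 3.** The joint moments of $(Y_t)$ up to order four are stationary, $\mathbb EY_{ti}^8\le M$, and $\operatorname{tr}\Sigma\ge N/M$.

Define
$$\Theta_b:=\sum_{r\ge b}\theta_r,\qquad \varphi:=\big(\|F\|_4/N\big)^{4/3},\qquad \bar\alpha:=\frac{N^2}{N^2+TD},\qquad n:=N\wedge T .$$

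**Theorem 1.** *Suppose Conditions 1–3 hold, $N\ge1$ and $T\ge20$.*

(1) *For every integer $b\ge1$,*
$$\operatorname{Reg}(\Sigma_b^*)\lesssim\frac{N^2}{T}\Big\{\frac bT+\bar\alpha\,(\Theta_b^2+b\varphi)+b\mu\Big\}.$$
*If also $\mathbb E|\hat F_{ij}-F_{ij}|^4\le M/T^2$, then $b\mu$ can be replaced by $\bar\alpha b\mu$.*

(2) *Let $\varphi+\mu\lesssim1/n$. If $\theta_r\lesssim r^{-a}$ with $a>3$, and $b=\lceil n^{1/(2a-1)}\rceil$, then*
$$\operatorname{Reg}(\Sigma_b^*)\lesssim\frac{N^2}{T}\,n^{-\eta},\qquad \eta:=\frac{2a-2}{2a-1}.$$
*For independent observations, $\operatorname{Reg}(\Sigma_1^*)\lesssim N^2/(Tn)$.*

The first two parts of Theorem 1 in [15] concern the intensity itself. They also extend beyond the case $\alpha_0\to0$. Let $\alpha_0'$ minimize the risk of $\alpha\hat F+(1-\alpha)S$ over $[0,1]$.

**Proposition 1.** *Suppose Conditions 1–3 hold, $T\to\infty$, $\varphi+\mu\to0$ and $V\asymp N^2/T$. Then $\alpha_0'/\alpha_0\to1$. If $\hat V/V\to1$ in probability, then $\hat V/\|S-\hat F\|^2=\alpha_0\{1+o_p(1)\}$.*

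One may take for $\hat V$ the kernel estimator of [15], under the conditions of Lemma 1 there.

### 2.1. Remarks on Theorem 1

Consider the setting of [15], where $V\asymp N^2/T$ and $D\asymp N^\gamma$. Then $\bar\alpha\asymp\alpha_0$, and the oracle risk is of order $D\wedge(N^2/T)$. That paper requires $N^{2-\gamma}=o(T)$. As $n\to\infty$, Theorem 1(2) bounds the risk by $1+o(1)$ times the oracle risk as soon as
$$N^{2-\gamma}=o(Tn^\eta).$$
For $\gamma=1$ this allows $N=o(T^{1+\eta})$, where $\eta>4/5$, in place of $N=o(T)$. It includes the case $N\asymp T$, $\gamma=1$, which [15, Section 2.2.1] leaves uncovered.

When $\alpha_0\to0$, take $b=1$ and assume the fourth moment bound on $\hat F$. The relative excess risk is then $O(\alpha_0+1/T)$ for every target. The relative remainder for the loss in [15] is $o_p(\alpha_0^{1/2})$.

The third term of (1) reduces shrinkage in directions where $S$ is especially noisy. Such directions are a known obstacle for James–Stein rules [11,4], and letting the noise covariance alter the direction of shrinkage goes back at least to Berger [3]. The last term shrinks large eigenvalues of $x$ proportionally less. It is related to matrix and polynomial shrinkage [10,5]. The statistic $U$ is a subseries variance estimator in the spirit of [7].

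The numerical constants in (1) are not optimized. The best $b$ depends on $a$, and we do not treat adaptation. The choice $b=\lceil n^{1/5}\rceil$ gives the rate $n^{-4/5}$ for every $a>3$. Projecting $\Sigma_b^*$ on the positive semidefinite cone cannot increase its loss.

### 2.2. Remarks on the technical conditions

#### 2.2.1. Condition 1

This is Condition 1(1)–(2) of [15], with $\mu\asymp N^{\beta-2}$. Parts (3) and (4) of that condition are dropped.

**Example 1.** For $\hat F=(\operatorname{tr}S/N)I_N$ and for $\hat F=\operatorname{diag}(S)$, we have $\varphi+\mu\lesssim1/N$. If $\hat F$ keeps at most $m$ prescribed entries in each row of $S$ and sets the others to zero, then $\varphi+\mu\lesssim m/N$. The fourth moment bound holds in all these cases.

#### 2.2.2. Condition 2

These are coefficients of the type introduced by Doukhan and Louhichi [9]. In [15] the condition is printed with $k,l\le4$. However, display (8) there also uses the splits $(k,l)=(2,6)$ and $(6,2)$, so we include them explicitly.

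#### 2.2.3. Condition 3

The trace bound replaces the nondegeneracy assumption of [15]. It allows strong factors and singular covariance matrices.

## 3. Lower bounds

The exponents in Theorem 1(2) cannot be improved.

**Theorem 2.** *Fix $a>3$, and let $n=N\wedge T$ be sufficiently large. There is a known target $F$, with $\mu=0$ and $\varphi\lesssim1/n$, that has the following property. For every estimator $\tilde\Sigma$, some strictly stationary, mean zero process with values in $\{-1,1\}^N$ satisfies Condition 2 with $\theta_r=r^{-a}$ and has*
$$\operatorname{Reg}(\tilde\Sigma)\gtrsim\frac{N^2}{T}\,\frac{n^{-\eta}}{\log^3n}.$$
*For iid processes the same statement holds with lower bound $N^2/(Tn)$.*

The target in Theorem 2 is constructed in the proof. We do not claim the lower bound for each individual target.

Next, no method of choosing the intensity reaches these rates.

**Proposition 2.** *Let $F=I_N$ and $N\ge T$, with $T$ sufficiently large. For every statistic $\tilde\alpha\in[0,1]$ there is an iid mean zero process, satisfying Condition 3 with $M=4$, such that*
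$$\operatorname{Reg}\big(\tilde\alpha F+(1-\tilde\alpha)S\big)\gtrsim\frac{N^2}{T}\,T^{-1/3}.$$

## 4. Risk bounds for covariance shrinkage estimators

**Notation 1.** From now on, $\Sigma,S,F,\hat F$ and $W_j$ are divided by $N$, so risks are divided by $N^2$. The estimator (1) is equivariant under this scaling. Now $\varphi=\|F\|_4^{4/3}$ and $\bar\alpha=(1+TD)^{-1}$. Put
$$Z_t:=Y_tY_t'/N,\quad X_t:=Z_t-\Sigma,\quad L:=S-\Sigma,\quad \Delta:=\Sigma-F,\quad H:=\hat F-F .$$
For $v\in[-1,1]^T$, let $L_v:=T^{-1}\sum_tv_tX_t$. Both $L$ and the $W_j$ have this form. Using the entrywise inner product for tensors, define
$$\Gamma_h:=\mathbb EX_t\otimes X_{t+h},\qquad g^2:=\sum_{h,h'\in\mathbb Z}|\langle\Gamma_h,\Gamma_{h'}\rangle|,\qquad u:=\|\Sigma\|_4^{4/3}.$$

Conditions 1–3 are assumed until the proof of Theorem 2. Set $\theta_0:=1$. For $k=2,3,4$,
$$|\operatorname{cum}(X_{t_1,i_1j_1},\dots,X_{t_k,i_kj_k})|\lesssim N^{-k}\theta_r,\tag{2}$$
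where $r$ is the largest gap between the ordered times. Indeed, the cumulant is a polynomial in moments that vanishes when all moments factor across this gap. Condition 2 bounds the error in each factorization.

There are $O(T(r+1)^{k-2})$ tuples of times with largest gap $r$. Hence the sum of (2) over all times is $O(TN^{-k})$. Also $\|\Gamma_h\|\lesssim\theta_{|h|}$, so $g\lesssim1$, and clearly $0<u\lesssim1$.

**Lemma 1.** *Let $\|e\|\le1$, $Q:=\langle L_v,L_{v'}\rangle$ and $y:=\langle L_{v''},e\rangle$.*

(1) *$\mathbb E\|L_v\|^2\lesssim1/T$, $\ \mathbb Ey^2\le g/T$, and $\operatorname{Var}Q+\mathbb Ey^4\lesssim T^{-2}g^2+T^{-3}$.*

(2) *For every integer $\ell\ge1$,*
$$|\operatorname{Cov}(Q,y)|\lesssim(\mathbb Ey^2)^{1/2}\,T^{-3/2}(1+\ell g^2)^{1/2}+T^{-2}/\ell .$$

(3) *Up to errors $O(T^{-2})$,*
$$\mathbb E\langle W_j,W_l\rangle=1_{\{j=l\}}V/10,\qquad \mathbb E\langle L,W_j\rangle=0,\qquad \sum_j\mathbb E\langle W_j,e\rangle^2=\mathbb E\langle L,e\rangle^2 .$$

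**Proof.** The covariance of $\langle X_s,X_t\rangle$ and $\langle X_{s'},X_{t'}\rangle$ equals
$$\langle\Gamma_{s'-s},\Gamma_{t'-t}\rangle+\langle\Gamma_{t'-s},\Gamma_{s'-t}\rangle$$
plus a sum of $N^4$ fourth cumulants. Using (2) and $2|ww'|\le w^2+w'^2$, we get
$$\operatorname{Var}\Big(\sum_{s,t}w_{st}\langle X_s,X_t\rangle\Big)\lesssim g^2\sum_{s,t}w_{st}^2+T\max_{s,t}w_{st}^2 .\tag{3}$$
This bounds $\operatorname{Var}Q$. Next, $\mathbb Ey^2\le\|\mathbb EL_{v''}\otimes L_{v''}\|\le g/T$. The fourth cumulant of $y$ is $O(T^{-3})$, by (2) and $\sum|e_{ij}|\le N$. The bound on $\mathbb E\|L_v\|^2$ also follows from (2). This proves part (1).

For part (2), apply (3) and the Cauchy–Schwarz inequality to the terms of $Q$ with $|s-t|<\ell$. By (2), the other terms contribute at most a constant times $T^{-2}\sum_{r\ge\ell/2}r\theta_r\lesssim T^{-2}/\ell$.

For part (3), let $c(h)$ be either $\mathbb E\langle X_t,X_{t+h}\rangle$ or $\mathbb E\langle X_t,e\rangle\langle X_{t+h},e\rangle$. The weights defining $L$ and $W_j$ have boundedly many jumps, and $\sum|hc(h)|\lesssim1$. Therefore
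$$\sum_{s,t}v_sv_t'c(t-s)=\Big(\sum_hc(h)\Big)\sum_tv_tv_t'+O(1).$$
The last sum is $T$ for the pair $(L,L)$, it is $T/10+O(1)$ for $(W_j,W_j)$, and it is zero for the other pairs. □

The next lemma uses the positivity of $Z_t$. It says that the noise in $S$ can concentrate in few directions only if $\Sigma$ has large eigenvalues.

**Lemma 2.** (1) *$g^2\lesssim(bu)\wedge u^{1/2}+\Theta_b^2$ for every integer $b\ge1$, and $g^2\lesssim u^{1/2}$.*

(2) *$\mathbb E\|L\|_4^4\lesssim T^{-2}u+T^{-3}$.*

(3) *There are constants $u_0,c_0>0$ such that $u\le u_0$ implies $V\ge c_0/T$.*

**Proof.** Let $K:=\sum_{t\le\ell}Z_t$, $K_c:=K-\mathbb EK$ and $z:=\|\mathbb EK^2\|$. Since $0\preceq\mathbb EK_c^2\preceq\mathbb EK^2$, we have $\|\mathbb EK_c^2\|\le z$.

Expand $\mathbb E\operatorname{tr}K_c^4$ in cumulants. Two pairings equal $\|\mathbb EK_c^2\|^2$. The third is $\mathbb E\operatorname{tr}(K_c\tilde K_cK_c\tilde K_c)\le\mathbb E\operatorname{tr}(K_c^2\tilde K_c^2)$, where a tilde denotes an independent copy. So, by (2),
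$$\mathbb E\operatorname{tr}K_c^4\le3\|\mathbb EK_c^2\|^2+O(\ell).\tag{4}$$

Let $J\succeq0$ with $\|J\|=1$, and let $(\lambda_i,e_i)$ be the eigenpairs of $K$. Jensen's inequality gives $e_i'Je_i\le(e_i'J^{3/2}e_i)^{2/3}$. Hölder's inequality and $\|J^{3/2}\|_{4/3}=1$ then give
$$\mathbb E\operatorname{tr}(JK^2)\le\mathbb E\sum_i(\lambda_ie_i'J^{3/2}e_i)^{2/3}(\lambda_i^4)^{1/3}\le\|\mathbb EK\|_4^{2/3}(\mathbb E\operatorname{tr}K^4)^{1/3}.$$
Maximizing over $J$ and using (4), we find $z^3\lesssim\ell^2u^{3/2}(\ell^4u^3+\ell+z^2)$. Hence
$$z\lesssim\ell u^{1/2}(1+\ell u).\tag{5}$$

(1) The tensors $\Phi_h:=\mathbb EZ_t\otimes Z_{t+h}=\Gamma_h+\Sigma\otimes\Sigma$ have nonnegative inner products with one another. Thus changing signs cannot increase the norm of their sum. Replacing $\Gamma_h$ by $\Phi_h-\Sigma\otimes\Sigma$ for $|h|<\ell$ therefore yields
$$g\lesssim\Big\|\sum_{|h|<\ell}\Phi_h\Big\|+\ell\|\Sigma\|^2+\Theta_\ell .$$
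Now let $K$ have $2\ell$ summands. Each lag $|h|<\ell$ occurs at least $\ell$ times in $\mathbb EK\otimes K$, and $K$ has rank at most $2\ell$. Consequently
$$\ell^2\Big\|\sum_{|h|<\ell}\Phi_h\Big\|^2\le\mathbb E\langle K,\tilde K\rangle^2\le2\ell\,\mathbb E\operatorname{tr}(K^2\tilde K^2)=2\ell\|\mathbb EK^2\|^2 .$$
Also $\|\Sigma\|^2\le(\operatorname{tr}\Sigma)^{2/3}u\lesssim u$. By (5), $g^2\lesssim\ell u+\Theta_\ell^2$ when $\ell u\le1$. This bound is trivial when $\ell u>1$. Take $\ell=b$ and $\ell=\lceil u^{-1/2}\rceil$, noting that $\Theta_\ell\lesssim\ell^{-2}$.

(2) By (4), it suffices to show that $T\|\mathbb EL^2\|\lesssim u^{1/2}$. Let $\ell=\lceil1/u\rceil$. For $T\le\ell$, use (5) with $T$ summands. For $T>\ell$,
$$\|T\,\mathbb EL^2-\ell^{-1}\mathbb EK_c^2\|\le\ell^{-1}\sum_h|h|\,\|\mathbb EX_tX_{t+h}\|\lesssim u,$$
because the Frobenius norm of $\mathbb EX_tX_{t+h}$ is $O(\theta_{|h|})$. Again (5) applies.

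(3) Let $c(h):=\mathbb E\langle X_t,X_{t+h}\rangle$. Then $c(0)\ge M^{-2}-\|\Sigma\|^2$. For $h\ge1$, positivity and Condition 2 give $c(h)\ge-(\|\Sigma\|^2\wedge\theta_h)\ge-\|\Sigma\|\theta_h^{1/2}$. Since $\sum\theta_h^{1/2}\lesssim1$, we get $TV\ge M^{-2}-O(u^{1/2})$. □

We next expand the loss. Write $\alpha:=\alpha_0$ and $B:=V+D$, and suppose $B>0$. Define
$$y:=\frac{\langle L,\Delta\rangle}{\sqrt B},\qquad y_j:=\frac{\langle W_j,\Delta\rangle}{\sqrt B},\qquad \bar y^2:=y^2+\sum_jy_j^2,$$
$$h:=\|\Delta\|_4,\qquad p:=\frac b{B+bh^2},\qquad b_0:=pB,\qquad G:=\alpha^2ph^4 .$$
Note that $h^2\le B$, $ph^2\le1$ and $1/2\le b_0\le b$. Let $P$ restrict a matrix to the set of entries in Condition 1. The fluctuations are collected in $\zeta:=\zeta_0+\zeta_1$, where
$$\zeta_0:=\big|\|L\|^2-V\big|+\sum_{j,l}\Big|\langle W_j,W_l\rangle-1_{\{j=l\}}\frac V{10}\Big|+\sum_j|\langle L,W_j\rangle|+\bar y^2+\sqrt{b_0}\,\|L\|_4^2,$$
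$$\zeta_1:=\sqrt b\,\|H\|^2+\|PL\|^2+\sum_j\|PW_j\|^2 .$$
The error of the oracle is $r:=(1-\alpha)L-\alpha\Delta$.

**Lemma 3.** *For each $\varepsilon>0$ and every sample,*
$$\|\Sigma_b^*-\Sigma\|^2-\|r\|^2\le\Pi_1+\Pi_2+\Pi_3-\frac G8+\varepsilon\alpha\bar y^2+C_\varepsilon\Big\{\frac{\zeta_0^2}B+\alpha\zeta_1+\Big(\zeta_1\wedge\frac{\zeta_1^2}B\Big)\Big\},$$
*where*
$$\Pi_1:=4\alpha y^2-5\alpha\sum_jy_j^2-\frac{2(1-2\alpha)}{\sqrt B}\,y(U-V)+\frac{10(1-\alpha)}{\sqrt B}\sum_jy_j\langle L,W_j\rangle,$$
$$\Pi_2:=\frac{(1-\alpha)p}{2B}\,U\langle L,\Delta^3\rangle,\qquad \Pi_3:=-2\alpha^2\langle\Delta,H\rangle .$$

**Proof.** The expression in braces dominates $\zeta\wedge(\zeta^2/B)$ up to a constant. Let $\varepsilon_0$ be a small absolute constant. Since $A\ge\|x\|^2\vee(U/2)$, we always have
$$\|\Sigma_b^*-S\|\lesssim U\|x\|/A\lesssim\sqrt U .\tag{6}$$

First suppose $\zeta>\varepsilon_0B$. By (6) the loss is $O(\zeta)$. Moreover $G\le B\lesssim\zeta$, and each $|\Pi_i|$ is $O(\zeta+\zeta_0^{3/2}/\sqrt B)=O(\zeta+\zeta_0^2/B)$. The assertion follows in this case.

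Now suppose $\zeta\le\varepsilon_0B$. Put $\rho:=(\zeta/B)^{1/2}$ and $R:=\zeta^2/B$. From $x=\Delta+L-H$ we obtain
$$\|x\|^2=B+2\sqrt B\,y+O(\sqrt B\|H\|+\zeta)=B\{1+O(\rho)\},\qquad U=V+O(\zeta).$$
So $A=\|x\|^2$ if $\varepsilon_0$ is small. Let $d_1:=(\hat\alpha-\alpha)x$, and let $d_2,d_3$ be the last two terms of (1). Then
$$\Sigma_b^*-\Sigma=r-(d_1-d_2)+d_3+\alpha H .$$
The excess loss is therefore at most $\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I:=2\|d_1-d_2\|^2-2\langle r,d_1-d_2\rangle,\quad \mathrm{II}:=4\|d_3\|^2+2\langle r,d_3\rangle,\quad \mathrm{III}:=4\alpha^2\|H\|^2+2\alpha\langle r,H\rangle .$$

*Control over I.* Let $q^2:=R+\alpha\|H\|^2$ and $\mathcal E:=q^2+\sqrt\alpha\,\bar yq$. We use $\hat\alpha-\alpha=\{U-V-\alpha(A-B)\}/A$, the identity $(1-\alpha)V=\alpha D$, and $\rho\bar y\le\sqrt R$. They give
$$\begin{aligned}
\sqrt B(\hat\alpha-\alpha)&=(U-V)/\sqrt B-2\alpha y+O\big(\alpha\|H\|+(\alpha+\rho)\sqrt R\big),\\
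\langle r,x\rangle/\sqrt B&=(1-2\alpha)y+O(q),\\
\sqrt B\langle W_j,x\rangle/A&=y_j+O(\sqrt R),\\
\langle r,W_j\rangle/\sqrt B&=(1-\alpha)\langle L,W_j\rangle/\sqrt B-\alpha y_j .
\end{aligned}$$
Multiply these expansions, using also $\langle W_j,W_l\rangle=1_{\{j=l\}}V/10+O(\zeta)$. Up to errors $O(\mathcal E)$,
$$\|d_1\|^2=4\alpha^2y^2,\qquad \|d_2\|^2=\frac52\alpha\sum_jy_j^2,\qquad \langle d_1,d_2\rangle=0,$$
$$\langle r,d_1\rangle=(1-2\alpha)\Big\{\frac{y(U-V)}{\sqrt B}-2\alpha y^2\Big\},\qquad \langle r,d_2\rangle=5\sum_j\Big\{\frac{(1-\alpha)y_j\langle L,W_j\rangle}{\sqrt B}-\alpha y_j^2\Big\}.$$
Hence $\mathrm I=\Pi_1+O(\mathcal E)\le\Pi_1+\varepsilon\alpha\bar y^2+C_\varepsilon q^2$.

*Control over II.* Let $\delta:=\|L\|_4+\|H\|_4$, $\alpha':=\alpha+\rho^2$ and $G':=\alpha'^2ph^4$. Then
$$\hat\alpha\lesssim\alpha'\lesssim1,\qquad G'\lesssim G+R,\qquad p\delta^4+\rho^2\delta^2\lesssim R .$$
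Consider $\Psi_A(z):=bz^3/(A+b\|z\|_4^2)$ with $A$ fixed. By Hölder's inequality, its derivative from $\|\cdot\|_4$ to $\|\cdot\|_{4/3}$ has norm at most $5b\|z\|_4^2/(A+b\|z\|_4^2)$. This bound increases with $\|z\|_4$. On the segment from $\Delta$ to $x$ it is therefore $O(1\wedge p(h+\delta)^2)$.

Replacing $A$ by $B$ changes $(U/A)\Psi_A(\Delta)$ by a factor $1+O(\rho)$. Thus
$$d_3=d_4+\Xi,\qquad d_4:=\frac{Up\Delta^3}{4B},\qquad \|\Xi\|_{4/3}\lesssim\alpha'\big\{\delta\big(1\wedge p(h+\delta)^2\big)+\rho ph^3\big\}.$$
Since $\|r\|_4\le\delta+\alpha'h$ and $\|\Xi\|\le\|\Xi\|_{4/3}$,
$$\begin{aligned}
|\langle r,\Xi\rangle|+\|\Xi\|^2&\lesssim\alpha'p(\delta+\alpha'h)(\delta h^2+\delta^3+\rho h^3)\\
&\lesssim\rho G'+\sum_{i=0}^3G'^{\,i/4}R^{1-i/4}.
\end{aligned}$$
For the leading term, $\|d_4\|\le\sqrt G/4+O(\sqrt R)$ and $2\langle r,d_4\rangle=\Pi_2-G/2+O(\sqrt{GR})$. Also $4\|d_3\|^2\le5\|d_4\|^2+20\|\Xi\|^2$. The resulting coefficient of $G$ is $5/16-1/2=-3/16$. By Young's inequality, for small $\varepsilon_0$,
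$$\mathrm{II}\le\Pi_2-G/8+O(R).$$

*Control over III.* As $\langle L,H\rangle=\langle PL,H\rangle$, we have $\mathrm{III}=\Pi_3+O(\alpha\zeta_1)$. Adding the three bounds completes the proof. □

**Proof of Theorem 1.** Let $\tau:=b\mu/T$, or $\tau:=\bar\alpha b\mu/T$ under the fourth moment assumption. Suppose first that $B\ge c_0/T$. Then $\bar\alpha\asymp(TB)^{-1}$ and $\alpha\lesssim\bar\alpha$. We take expectations in Lemma 3.

By Lemmata 1 and 2(2),
$$\mathbb E\zeta_0^2/B\lesssim\bar\alpha T^{-1}(g^2+b_0u)+bT^{-2}.$$
By (2), each entry of $L_v$ has fourth moment $O(N^{-4}T^{-2})$. Hence $\mathbb E\zeta_1\lesssim\sqrt b\,\mu/T$. Under the fourth moment assumption, also $\mathbb E\zeta_1^2\lesssim b\mu^2/T^2$. In either case the terms in $\zeta_1$ contribute $O(\tau)$.

By Lemma 1(3), the first two terms of $\Pi_1$ have mean $-\alpha\mathbb Ey^2+O(T^{-2})$, and $\mathbb E\bar y^2=2\mathbb Ey^2+O(T^{-2})$. Apply Lemma 1(2) with $\ell=\lceil1/B\rceil$ to the other two terms. Their means are bounded by a constant times
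$$(\bar\alpha\,\mathbb E\bar y^2)^{1/2}\,T^{-1}(1+g^2/B)^{1/2}+T^{-2}.$$
The same lemma with $\ell=1$, together with $\|\Delta^3\|\le h^3$, gives
$$|\mathbb E\Pi_2|\lesssim ph^3/(T^2B)\lesssim(\bar\alpha^2ph^4)^{1/2}/T .$$
Finally, $\mathbb E\Pi_3=0$. Thus, for every $\varepsilon>0$,
$$\begin{aligned}
\operatorname{Reg}(\Sigma_b^*)\le{}&-\alpha\mathbb Ey^2-\tfrac18\alpha^2ph^4+\varepsilon\big(\bar\alpha\mathbb Ey^2+\bar\alpha^2ph^4\big)\\
&+C_\varepsilon\big\{\bar\alpha T^{-1}(g^2+b_0u)+bT^{-2}+\tau\big\}.
\end{aligned}\tag{7}$$

*The case $u\le u_0$.* By Lemma 2(3), (7) applies and $\alpha\asymp\bar\alpha$. Fix $\varepsilon$ small. The first line of (7) is then at most $-c\bar\alpha T^{-1}ph^4/B$ for a constant $c>0$. With $\lambda:=h^{4/3}$, we have $u\lesssim\varphi+\lambda$ and
$$ph^4/B=b_0\lambda(\lambda/B)^2\asymp\big\{b\lambda(\lambda/B)^2\big\}\wedge\big\{\lambda^{1/2}(\lambda/B)\big\}.\tag{8}$$
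Let $C_1\ge1$ be a constant. If $\lambda>\varphi+C_1B$, then $u\lesssim\lambda$, and Lemma 2(1) with (8) gives
$$g^2+b_0u\lesssim\Theta_b^2+C_1^{-1}ph^4/B .$$
For $C_1$ large, the last term is absorbed by the first line of (7). If $\lambda\le\varphi+C_1B$, then $g^2+b_0u\lesssim\Theta_b^2+b\varphi+bB$, and $\bar\alpha B\lesssim1/T$. Part (1) follows in both situations.

*The case $u>u_0$.* Here either $\varphi\gtrsim1$ or $D\gtrsim1$, so $\bar\alpha\lesssim\bar\alpha\varphi+1/T$. It is therefore enough to show that the regret is $O(b\bar\alpha/T+bT^{-2}+\tau)$. If $B\ge c_0/T$, this follows from (7), because $\mathbb Ey^2\lesssim1/T$, $ph^4\le B$ and $g+u\lesssim1$. If $B<c_0/T$, then $\bar\alpha\asymp1$, and (6) bounds the whole risk by $O(1/T)$.

Part (2) follows from $\Theta_b\lesssim b^{1-a}$. Under independence we may take $\Theta_1=0$. □

**Proof of Proposition 1.** We have $\mathbb E\|H\|^2+\mathbb E|\langle L,H\rangle|\lesssim\mu/T=o(V)$. Since $\alpha_0'$ is $(V-\mathbb E\langle L,H\rangle)/\mathbb E\|x\|^2$ truncated to $[0,1]$, the first claim follows.

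Expanding $\|x\|^2$ and using Lemma 1(1),
$$\mathbb E\big|\|x\|^2/B-1\big|\lesssim(\bar\alpha g+\mu)^{1/2}+T^{-1/2}.$$
Lemma 2(1) gives $g\lesssim\varphi^{1/4}+D^{1/6}$, and $\bar\alpha D^{1/6}\le T^{-1/6}$. So $\|x\|^2/B\to1$ in probability, which proves the second claim. □

**Proof of Theorem 2.** We construct a prior whose Bayes rule is almost $(F+S)/2$, while the oracle intensity fluctuates around $1/2$. This uses the linearity of posterior means under conjugate priors [8].

*Step 1: the processes.* Let $m:=\lfloor n^{1/(2a-1)}/\log^3n\rfloor$ and $K:=\lfloor c_1n/m\rfloor$, where $c_1\le1/2$ is a small constant chosen at the end. Give each label $k\le K$ a length $m_k\in\{m,\dots,2m-1\}$, using every length at least $K/(2m)$ times.

Attach to label $k$ a group of $m_k$ vectors $v_\omega\in\{-1,1\}^N$, which we call atoms. Each atom consists of $n$ independent random signs, repeated periodically, and the atoms are independent. There are at most $n$ atoms. They will be fixed in Step 4. Put $Z_\omega:=v_\omega v_\omega'/N$, and let $\bar Z_k$ be the average of $Z_\omega$ over group $k$.

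Given a probability vector $p$, draw iid labels from $p$. A label $k$ produces a block of $m_k$ consecutive times, in which its atoms are listed in a fresh uniformly random order. Take the stationary version of this renewal process. Let $Y_t$ be the atom at time $t$ multiplied by an independent random sign. With $\bar m:=\sum_kp_km_k$,
$$\Sigma=\sum_kw_k\bar Z_k,\qquad w_k:=p_km_k/\bar m .$$
The target is $F:=K^{-1}\sum_k\bar Z_k$.

Let $\kappa_k:=T/(Km_k)\ge1$. The prior on $p$ has density proportional to $\bar m^2$ with respect to the Dirichlet$(\kappa)$ law. This density lies in $[1/4,4]$.

Call an event *typical* if it fails with probability $O(n^{-20})$ under the joint law of $p$ and the atoms. Chernoff bounds for gamma variables and Hoeffding's inequality show that typically
$$\max_kp_k\lesssim\frac{\log n}K,\qquad \min_{m\le j<2m}\sum_{k:m_k=j}p_k\gtrsim\frac1m,\qquad \max_{\omega\ne\omega'}\langle Z_\omega,Z_{\omega'}\rangle\lesssim\frac{\log n}n .\tag{9}$$
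A random sign matrix with at most $n$ rows and columns typically has operator norm $O(\sqrt n)$ [18, Theorem 4.4.5]. Then the eigenvalues of $F$ are $O(1/n)$. As $\operatorname{tr}F=1$, this gives $\varphi\lesssim1/n$.

We shall also use Bonami's inequality [6]. A polynomial $f$ of degree at most $d$ in independent signs satisfies $\|f\|_{L_q}\le(q-1)^{d/2}\|f\|_{L_2}$ for $q\ge2$. Take $q\asymp\log n$. It follows that, for any family of polynomially many such $f$ with $d$ fixed, typically all satisfy $|f|\lesssim(\log n)^{d/2}\|f\|_{L_2}$.

*Step 2: Condition 2.* Fix $p$ satisfying the first two bounds in (9). The law of a block length dominates a constant multiple of the uniform law on $\{m,\dots,2m-1\}$. The law of a sum of four such uniform variables has overlap bounded below with each of its shifts by at most $2m$.

So two copies of the process, started anywhere, can be coupled to begin a block together within time $10m$, with probability bounded below. By iteration, past and future separated by $r$ are independent up to total variation
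$$Ce^{-cr/m}.\tag{10}$$

For shorter lags, consider a moment of at most eight coordinates, as a polynomial in the signs defining the atoms. It vanishes unless each time occurs an even number of times. After deleting factors equal to one, it involves $j\le4$ distinct times. Each of them carries a nonconstant monomial in the signs of the current atom.

The mean square of this polynomial involves $2j$ draws, from two independent copies of the renewal process. It is at most the probability that no atom is drawn exactly once. This event has two requirements.

First, two different blocks must share a label. This has probability $O(\max_kp_k)$, because at most two blocks begin in any $2m$ consecutive times. Second, there must be at least $j$ repeated draws. Given the labels and block boundaries, this has probability $O(m^{-j})$.

Thus the mean square is $O(m^{-j}K^{-1}\log n)$ for $j\ge1$. By (10), a gap longer than $n$ can be shortened to $n$ with error $O(e^{-cn/m})$. Only polynomially many moments therefore need to be controlled.

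A nonzero covariance in Condition 2 is a moment with $j\ge2$ minus a product of two moments with $j\ge1$. By Bonami's inequality, typically all these covariances are
$$O\big((\log n)^{9/2}(nm)^{-1/2}\big)=O\big(m^{-a}(\log n)^{6-3a}\big)=o\big((m\log n)^{-a}\big),$$
since $a>3$. Use this bound for $r\le C'm\log n$, and use (10) for larger $r$. With $C'$ large, Condition 2 holds with $\theta_r=r^{-a}$.

*Step 3: fluctuation of the oracle.* Under (9), two distinct times carry the same atom with probability $O(n^{-1}\log n)$. Hence $\|\Sigma\|^2$ and $|\mathbb E\langle X_t,X_{t+r}\rangle|$, $r\ge1$, are $O(n^{-1}\log n)$. Since $\|Z_t\|=1$, (10) gives
$$TV=1+O(mn^{-1}\log^2n)=1+o(K^{-1/2}).\tag{11}$$

Let $D_0:=\sum_k(w_k-1/K)^2/m_k$. The coefficients of the $Z_\omega$ in $\Sigma-F$ sum to zero, so we may center each $Z_\omega$ at its mean over the signs. The centered matrices have squared norm $1-O(1/n)$. Their inner products are uncorrelated across distinct unordered pairs and have variance $O(n^{-2})$. So typically
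$$D=D_0\{1+O(n^{-1}\log^2n)\}.\tag{12}$$

Under the Dirichlet law, $p_k\propto\gamma_k$ for independent $\gamma_k\sim\mathrm{Gamma}(\kappa_k,1)$. Put $s:=T^{-1}\sum m_k\gamma_k$ and $\chi_k:=(\gamma_k-\kappa_k)/\sqrt{\kappa_k}$. Then
$$TD_0=\frac1{s^2K}\sum_k\{\chi_k-(s-1)\sqrt{\kappa_k}\}^2=\frac1{s^2}\Big\{\frac1K\sum_k\chi_k^2+O_p(K^{-1})\Big\}.$$
Here $\mathbb Es=1$ and $\operatorname{Var}s\le2m/T\le2c_1/K$. The variables $\chi_k$, $(s-1)\sqrt{\kappa_k}$ and $1/s$ have bounded moments of each fixed order, and hence so does $TD_0$. In particular, typically $TD\le n$.

Since $\operatorname{Var}\chi_k^2\in[2,8]$, Lyapunov's theorem shows that $|K^{-1}\sum\chi_k^2-1|\ge2K^{-1/2}$ with probability at least $0.15$ for large $n$. For small $c_1$, it follows that
$$|TD_0-1|\ge K^{-1/2}\tag{13}$$
has Dirichlet probability at least $1/10$. Its prior probability is then at least $1/40$.

*Step 4: the Bayes risk.* By Fubini's theorem and Markov's inequality, we can fix the atoms so that all the typical properties above hold for $p$ in a set $\mathcal P$ of prior probability at least $1-n^{-6}$.

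Reveal to the statistician the complete blocks meeting $\{1,\dots,T\}$, including their positions. Let $n_k$ be the number of these blocks with label $k$. The first block has a given label $k$ and a given offset with probability $p_k/\bar m$. So the likelihood is proportional to $\bar m^{-1}\prod_kp_k^{n_k}$.

The posterior is therefore proportional to $\bar m$ times the Dirichlet law with parameters $\kappa_k+n_k$. Hence
$$\mathbb E(w_k\mid\text{data})=\frac{m_k(\kappa_k+n_k)}{\sum_lm_l(\kappa_l+n_l)},\qquad \bar\Sigma:=\mathbb E(\Sigma\mid\text{data})=\frac{TF+TS+J}{2T+\nu}.$$
Here $J$ is the sum of the $\nu\le4m$ matrices $Z_\omega$ of the two boundary blocks that fall outside the sample.

By (9), $\|J\|^2\lesssim m$ and $\|\bar Z_k\|^2\lesssim1/m$. It follows that $\|F\|^2+\|S\|^2\lesssim1/m$, and so
$$\|\bar\Sigma-(F+S)/2\|^2\le Cm/T^2\le Cc_1/(KT),$$
with $C$ independent of $c_1$. The estimator $(F+S)/2$ has risk $(V+D)/4$. By the orthogonality property of the posterior mean, every estimator has Bayes risk at least $\mathbb E(V+D)/4-Cc_1/(KT)$.

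Project $\tilde\Sigma$ on the ball of radius $(n/T)^{1/2}$ about $F$. This does not increase its loss for $p\in\mathcal P$. We always have $D\le(\sum_k|w_k-1/K|)^2\le nD_0$. By the Cauchy–Schwarz inequality, the complement of $\mathcal P$ then contributes $O(n^{-2}/T)$ to the Bayes risk. Subtracting the oracle risk on $\mathcal P$ gives
$$\mathbb E\big[\operatorname{Reg}(\tilde\Sigma)1_{\mathcal P}\big]\ge\mathbb E\Big[\frac{(V-D)^2}{4(V+D)}1_{\mathcal P}\Big]-\frac{Cc_1+o(1)}{KT}.$$
By (11)–(13), the first term is at least $c/(KT)$ for an absolute $c>0$. Choose $c_1$ small. Then some $p\in\mathcal P$ has regret at least of order $1/(KT)\asymp m/(nT)$, as claimed.

For the iid statement, take $m=1$. Every block then has length one, Step 2 is unnecessary, and the bound becomes $1/(nT)$. □

**Proof of Proposition 2.** With probability $p$, let $Y_t=\pm T^{1/12}\mathbf 1$ with a random sign, where $\mathbf 1$ is the vector of ones. Otherwise let $Y_t$ be uniform on $\{-1,1\}^N$. Then
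$$\Delta=pJ,\qquad J:=(T^{1/6}\mathbf 1\mathbf 1'-I_N)/N .$$
Put $p_0:=(\sqrt T\|J\|)^{-1}\sim T^{-2/3}$ and $\sigma^2:=(Tp_0)^{-1}\sim T^{-1/3}$. Give $p$ the Beta$(Tp_0,T(1-p_0))$ prior.

Condition 3 holds with $M=4$ when $p\le2p_0$. The remaining values of $p$ have prior probability smaller than any power of $1/T$. They can be ignored, because all risks are polynomially bounded in $T$.

Let $\hat p$ be the fraction of observations of the first type. Put $\vartheta:=p/p_0$ and $z:=\hat p/p_0$. Both have mean one and third absolute central moment $O(\sigma^3)$. Their variances are asymptotic to $\sigma^2$ and $2\sigma^2$, respectively. Moreover,
$$\mathbb E(\vartheta\mid\text{data})=\frac{1+z}2,\qquad TD=\vartheta^2,\qquad TV=(1-p)(1-N^{-1}+\sigma^2\vartheta).$$

Write $x=\hat pJ+\Xi$, where $T\Xi$ is the sum of $Z_t-I_N/N$ over observations of the second type. Conditionally on the types, second moment calculations give
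$$T\|\Xi\|^2=1-\hat p+O_{L_2}(1/N),\qquad \sqrt T\langle\Xi,J\rangle/\|J\|=O_{L_2}(1/N).$$
So the squared cosine of the angle between $x$ and $J$ is $z^2/(1+z^2)+O_{L_2}(T^{-2/3})$.

The loss of the rule is $\|(1-\tilde\alpha)x-pJ\|^2$. Minimize its posterior expectation over all real $\tilde\alpha$, and subtract the oracle risk $D-D^2/(D+V)$. This yields
$$T\,\mathbb E\operatorname{Reg}\ge\mathbb E\frac{\vartheta^4}{\vartheta^2+TV}-\mathbb E\frac{(1+z)^2z^2}{4(1+z^2)}-o(\sigma^2).$$
At the point one, the functions $\vartheta^4/(1+\vartheta^2)$ and $(1+z)^2z^2/\{4(1+z^2)\}$ both equal $1/2$. Their second derivatives there are $5/2$ and $3/4$, and their third derivatives are bounded. Having $TV$ in place of $1$ in the first denominator changes its mean by $-\sigma^2/4+o(\sigma^2)$. Taylor's theorem therefore gives
$$T\,\mathbb E\operatorname{Reg}\ge\Big(\frac54-\frac14-\frac34\Big)\sigma^2-o(\sigma^2)\gtrsim T^{-1/3}.\qquad\square$$
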